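# Sampling Sparse Signals With Mixed Moments: A Zero-Counting Perspective

Claude

*Autonomous unpublished manuscript*

***Abstract*—A kernel that satisfies Strang-Fix conditions of orders $P_0,\dots,P_L$ at $L+1$ frequencies gives access to $N=\sum_k(P_k+1)$ modulated moments of its input. We ask how many of them are needed to determine a stream of $K$ Diracs with complex amplitudes. For equally spaced frequencies with a common order $P$, and locations within one period of the grid, every stream is determined if and only if $(L+1)(P+1)\ge 2K$. In the same setting, a matrix pencil reconstructs every stream once $N\ge4K$. The threshold is a special case of a sufficient condition for arbitrary frequencies and orders, obtained by strengthening the classical bound on the number of zeros of an exponential sum. On a grid, $2K$ remains the threshold for unimodal and nearly symmetric orders, and it can fail for skewed ones. For arbitrary frequencies with at least one positive order, almost every stream on the real line is determined when $N>3K/2$, and almost none is when $N<3K/2$.**

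***Index Terms*—Finite rate of innovation, Strang-Fix conditions, exponential sums, identifiability.**

## I. Introduction

A stream of $K$ Diracs is described by finitely many parameters, and the theory of *Finite Rate of Innovation* (FRI) shows that they can be read from finitely many filtered samples [2]. If the kernel reproduces polynomials, the samples yield temporal moments of the stream. If it reproduces equally spaced complex exponentials, they yield Fourier coefficients. In both cases Prony's method needs $2K$ of these numbers [3], [4].

Béjar Haro and Vetterli [1] studied kernels that reproduce the products $t^pe^{j\omega_kt}$ for $0\le k\le L$ and $0\le p\le P_k$. Their Theorem 1 requires $P_k\ge K$ and $\sum_k(P_k-K+1)\ge K$. Their Theorem 2, for equally spaced frequencies and a common order $P$, requires $(P+1)(L-K+1)\ge K$. Both also assume that a matrix depending on the unknown locations has full rank. For a uniform grid and a common order, this assumption is verified in [1] in two situations: when $L$ or $P$ is at least $2K-1$, and when both are at least $K-1$. In the first, one kind of moment suffices by itself. The second takes about $K^2$ moments. The region where both $L$ and $P$ are below $K$ is not covered.

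A better guarantee can often be drawn from classical analysis. A nonzero exponential sum with $n$ terms, whose nodes span a length $d$, has at most
$$n-1+\frac{d\,\Omega}{2\pi}\tag{1}$$
zeros in a band of width $\Omega$. This bound goes back to Pólya and Szegő and to Langer [5], [6]. It is surveyed in [7] and was applied to nonuniform Fourier sampling in [8]. For a uniform grid and a full period it shows that $N\ge 2K-1+L$ moments suffice, provided $L\ge1$. The excess grows with the number of frequencies, and for $P=0$ the bound does not even recover Prony's count. The general lower bound on the critical length of a Chebyshev space [9, Prop. 4.2] has no such excess, but it covers only a fraction $1/L$ of the period.

We strengthen (1) by showing that zeros outside the band can be counted at no extra cost, if they belong to sufficiently fine arithmetic progressions centered at the band edges (Theorem 1). Our results on sampling are the following.

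- We give a signal-independent recovery condition for arbitrary frequencies and orders on a bounded window (Theorem 2).
- On one period of a uniform grid, the exact threshold is $N\ge2K$ for a common order, and more generally for unimodal orders of skew at most one (Theorem 3). In particular, the rank assumption of [1, Thm. 2] always holds.
- On one period of a uniform grid with a common order, linear algebra recovers every stream when $N\ge4K$ (Theorem 4).
- For arbitrary frequencies and orders, $N>3K/2$ moments determine almost every stream on the real line up to aliasing, and $N<3K/2$ moments do not (Theorem 5).

Several ingredients are borrowed. Lemma 1 is an application of Pólya's theory of disconjugate operators [10], [11]. It already implies the threshold for a common order, although we have not found this consequence stated. The contour in Theorem 1 is the classical one behind (1). The new step is the estimate on its vertical sides, which handles frequency sets with no symmetry. The algorithm adapts Hua's two-dimensional matrix pencil [12], and what we add is its guarantee.

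The ratio $3/2$ appears in the work of Wax and Ziskind [13], under the assumption that any $N$ response vectors are linearly independent. That assumption can fail here. Related counts hold for generic or random measurements [14], [15], whereas our frequencies are fixed. The proof of Theorem 5 adapts the contact-locus argument of Chiantini and Ciliberto [16].

## II. On Zeros of Exponential Sums

A *generalized stream* is a finite sum
$$x(t)=\sum_i\sum_{r=0}^{r_i-1}a_{ir}\,\delta^{(r)}(t-t_i),\qquad a_{ir}\in\mathbb C,$$
with distinct real $t_i$. Its *size* is $\sum_ir_i$. If $x\neq0$, its *span* is $d=t_+-t_-$, where $t_+$ and $t_-$ are the largest and smallest points of its support.

The transform $X(\omega)=\int x(t)e^{-j\omega t}dt$ is entire. For $x\ne0$ there are constants $C_\pm\ne0$ and integers $r_\pm\ge0$ such that
$$X(\omega)=C_\pm\,\omega^{r_\pm}e^{-j\omega t_\pm}(1+o(1)),\qquad \operatorname{Im}\omega\to\pm\infty,\tag{2}$$
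uniformly for bounded $\operatorname{Re}\omega$. Each vertical strip of finite width therefore contains finitely many zeros.

Zeros and elements of multisets are always counted with multiplicity, and multiplicities add in a sum of multisets. A function *vanishes on* a multiset if it has at least the prescribed multiplicity at each of its points.

*Definition 1: (Comb)* Let $\ell>0$ and $c\in\mathbb R$. An *$\ell$-comb centered at $c$* is a finite, possibly empty, multiset sum of progressions
$$\Big\{c+h\Big(k-\frac{m-1}{2}\Big):k=0,\dots,m-1\Big\},\qquad m\ge1,\quad 0<h\le\frac{2\pi}{\ell}.$$
The progressions may have different values of $m$ and $h$. The *half-size* of the comb is the number of its elements that are strictly larger than $c$.

### A. Real Streams

*Lemma 1: (Real streams)* Let $x\ne0$ be a real generalized stream of size at most $n$ and span less than $\ell$, and put $F(s)=\int x(t)e^{st}dt$. Let $\Gamma$ be the multiset sum of $j\Sigma$ and $S$, where $\Sigma$ is an $\ell$-comb centered at $0$ and $S$ is a finite multiset of real numbers. If $F$ vanishes on $\Gamma$, then $|\Gamma|\le n-1$.

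*Proof:* A translation of $x$ does not change the zeros of $F$, so we may assume that $x$ is supported in $(0,\ell)$. Write $D=d/dt$ and $G(s)=\prod_{\gamma\in\Gamma}(s-\gamma)$, which is a real polynomial.

Call an operator *elementary* if it has the form $f\mapsto\rho_1D(\rho_2f)$, with $\rho_1,\rho_2$ smooth and positive on $(0,\ell)$. For real $\gamma$, the operator $D-\gamma=e^{\gamma t}De^{-\gamma t}$ is elementary. For a progression in $\Sigma$, the function $\rho(t)=\sin(ht/2)$ is positive on $(0,\ell)$, and
$$\prod_{k=0}^{m-1}\Big(D-jh\Big(k-\frac{m-1}2\Big)\Big)=\rho^{-m-1}\,(\rho^2D)^m\,\rho^{1-m}.\tag{3}$$
To check (3), note that $\rho^2D\cot(ht/2)=-h/2$. The right side therefore annihilates $\cos^k(ht/2)\sin^{m-1-k}(ht/2)$ for $0\le k<m$. These functions span the null space of the left side. Both sides are monic of order $m$, so they agree.

Thus $G(D)$ is a product of $|\Gamma|$ elementary operators. By Rolle's theorem, an elementary operator lowers the number of zeros in $(0,\ell)$ by at most one. Moreover, a nonzero function that it annihilates has no zeros. By induction on the number of factors, every nonzero real solution of $G(D)f=0$ has at most $|\Gamma|-1$ zeros in $(0,\ell)$. The solution space has dimension $|\Gamma|$, so it solves every Hermite interpolation problem with at most $|\Gamma|$ conditions in $(0,\ell)$.

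The vanishing of $F$ on $\Gamma$ means that $\int xf=0$ for every solution $f$. If $|\Gamma|\ge n$, we can prescribe freely all the values $f^{(r)}(t_i)$ that enter this integral. This forces $x=0$, a contradiction. ■

### B. Complex Streams

Rolle's theorem does not apply to complex functions. We can still use Lemma 1 to control the phase of $X$ along a vertical line. Let $\Pi_c$ be the monic polynomial whose zeros are those of $X$ on the line $\operatorname{Re}\omega=c$, and let $z_c$ be its degree. Let $w(c)$ be the net change of the argument of $X/\Pi_c$ as this line is traversed upward. By (2), $w(c)$ exists and is finite.

*Lemma 2: (Phase along a line)* Let $x\neq0$ be a generalized stream of size at most $n$ and span less than $\ell$. If $X$ vanishes on an $\ell$-comb $\Sigma$ of half-size $R$ centered at $c$, then
$$|w(c)|\le\pi\,(n-1-2R-z_c).\tag{4}$$

*Proof:* Put $F(s)=X(c+js)$. This function has $z_c$ real zeros. Since the comb is symmetric, $F$ vanishes on $j(\Sigma-c)$, which has $2R$ nonreal elements. Let $\Gamma$ consist of these $2R$ elements and all the real zeros. Then $\Gamma$ has the form required in Lemma 1.

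With $G$ as in that lemma, $E=F/G$ is entire and has no real zeros. The nonreal factors of $G$ have a positive product on $\mathbb R$. The argument of $E$ therefore changes by $w(c)$ along $\mathbb R$.

For $\theta\in\mathbb R$, define
$$F_\theta(s)=\tfrac12\Big(e^{-j\theta}F(s)+e^{j\theta}\,\overline{F(\bar s)}\Big).$$
This is the transform, in the sense of Lemma 1, of the real generalized stream $\operatorname{Re}(e^{-j\theta}e^{-jct}x)$. That stream has size at most $n$, and its support lies in that of $x$. Since $G$ is real, $F_\theta/G$ is entire and equals $\operatorname{Re}(e^{-j\theta}E)$ on $\mathbb R$. Some $F_\theta$ is not identically zero, so Lemma 1 gives
$$q:=n-1-|\Gamma|=n-1-2R-z_c\ge0.$$

Suppose that $|w(c)|>\pi q$. A continuous argument of $E$ then takes every value in an open interval of length greater than $\pi q$. For a suitable $\theta$, this interval contains $q+1$ points of $\theta+\pi/2+\pi\mathbb Z$. Hence $F_\theta/G$ has $q+1$ distinct real zeros. Also $F_\theta\not\equiv0$, because the argument of $E$ is not constant. Adding these zeros to $\Gamma$ gives an admissible multiset of $n$ elements on which $F_\theta$ vanishes. This contradicts Lemma 1. ■

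Now let $\Lambda$ be a finite multiset of real numbers. Choose $c^-\le c^+$, and choose $\ell$-combs $\Sigma^-\subseteq\Lambda$ and $\Sigma^+\subseteq\Lambda$ centered at $c^-$ and $c^+$, respectively. The two combs may overlap. With $R^\pm$ denoting their half-sizes, put
$$\kappa=\big|\Lambda\cap[c^-,c^+]\big|+R^-+R^+.\tag{5}$$

*Theorem 1: (Zero count)* Let $x\ne0$ be a generalized stream of size at most $n$ and span $d<\ell$. If $X$ vanishes on $\Lambda$, then every such choice satisfies
$$\kappa\le n-1+\frac{d\,(c^+-c^-)}{2\pi}.\tag{6}$$

*Proof:* If $c^-=c^+=c$, then (4) gives $z_c+2R^\pm\le n-1$. Averaging these two inequalities proves (6).

Otherwise, write $z^\pm=z_{c^\pm}$, and let $z^0$ be the number of zeros of $X$ with $c^-<\operatorname{Re}\omega<c^+$. Apply the argument principle to $X/(\Pi_{c^-}\Pi_{c^+})$ on the rectangle with corners $c^-\pm jH$ and $c^+\pm jH$, and let $H\to\infty$.

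Along an upward vertical line, the argument of $\omega-\zeta$ changes by $\pi$ if $\zeta$ lies to the left, and by $-\pi$ if $\zeta$ lies to the right. Thus the right side of the rectangle contributes $w(c^+)-\pi z^-$. The left side, traversed downward, contributes $-w(c^-)-\pi z^+$. By (2), the top contributes $t_+(c^+-c^-)$ and the bottom contributes $-t_-(c^+-c^-)$. Therefore
$$2\pi z^0=w(c^+)-w(c^-)-\pi(z^-+z^+)+d\,(c^+-c^-).$$
Applying (4) on both lines gives
$$z^0+z^-+z^++R^-+R^+\le n-1+\frac{d\,(c^+-c^-)}{2\pi},$$
and the left side is at least $\kappa$. ■

With empty combs, (6) is the classical bound (1). With $c^-=c^+$ and $\Lambda$ a single progression, it is the Vandermonde rank property on which Prony's method rests.

## III. Sampling Sparse Signals

We measure time in sampling periods. The signal and its samples are
$$x(t)=\sum_{i=1}^{K}a_i\,\delta(t-t_i),\qquad y_\nu=\sum_{i=1}^Ka_i\,\varphi^*(t_i-\nu),\quad\nu\in\mathbb Z,$$
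where $a_i\in\mathbb C$ and the kernel $\varphi$ has finite support.

As in [1], let $\mathcal W=\{\omega_0,\dots,\omega_L\}$ be real frequencies, distinct modulo $2\pi$, with orders $\mathcal P=(P_0,\dots,P_L)$. A *$(\mathcal W,\mathcal P)$ Strang-Fix kernel* reproduces each $t^pe^{j\omega_kt}$, $0\le p\le P_k$, as a combination of its integer shifts. The conjugate combinations of the samples give the *modulated moments*
$$\tau_p(\omega_k)=\sum_{i=1}^Ka_i\,t_i^p\,e^{-j\omega_kt_i}=j^pX^{(p)}(\omega_k).\tag{7}$$
There are $N=\sum_k(P_k+1)$ of them. We collect them in the vector
$$\boldsymbol\tau(x)=\sum_ia_i\,\boldsymbol v(t_i),\qquad \boldsymbol v(t)=\big(t^pe^{-j\omega_kt}\big)_{k,p}\in\mathbb C^N.$$
For a generalized stream, we set $\boldsymbol\tau(x)=\int x(t)\boldsymbol v(t)dt$.

From now on, $\Lambda$ is the multiset that contains each $\omega_k$ with multiplicity $P_k+1$. By (7), $\boldsymbol\tau(x)=\boldsymbol 0$ exactly when $X$ vanishes on $\Lambda$.

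A *window* is a bounded half-open interval. We say that *perfect recovery* holds on a window if distinct streams of at most $K$ Diracs in it always have distinct moments. In that case they also have distinct samples, for every $(\mathcal W,\mathcal P)$ Strang-Fix kernel.

The shortest standard kernel of this type is the E-Spline [17] with transform $\prod_k\operatorname{sinc}^{P_k+1}((\omega-\omega_k)/2)$, where $\operatorname{sinc}u=\sin(u)/u$. Its support has length $N$.

*Lemma 3: (Lower bound)* If $N<2K$, perfect recovery fails on every window. For the E-Spline, two distinct streams of at most $K$ Diracs in the window even have the same samples.

*Proof:* Choose an open subinterval of the window that contains no knot of the shifted E-Splines. At most $N$ shifts are nonzero on it. Hence any $N+1$ of its points support a nonzero stream whose samples, and therefore moments, all vanish. Since $N+1\le2K$, this stream is the difference of two streams of at most $K$ Diracs. ■

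## IV. Perfect Recovery With Strang-Fix Kernels

### A. Recovery Conditions

Theorem 1 gives a condition that involves only the frequencies, the orders and the length of the window.

*Theorem 2: (Arbitrary frequencies and orders)* Let $I$ be a window of length $\ell$. Suppose that, for some choice of $c^\pm$ and $\Sigma^\pm$ in (5),
$$\kappa\ge n-1+\max\Big\{1,\ \frac{\ell\,(c^+-c^-)}{2\pi}\Big\}.\tag{8}$$
Then $\boldsymbol\tau(x)\ne\boldsymbol0$ for every nonzero generalized stream of size at most $n$ in $I$. In particular, (8) with $n=2K$ implies perfect recovery on $I$.

*Proof:* The span of such a stream satisfies $d<\ell$. Hence $d(c^+-c^-)/2\pi$ is strictly smaller than the maximum in (8), and $\boldsymbol\tau(x)=\boldsymbol0$ would contradict (6). For the last claim, apply this to the difference of two streams. ■

The condition becomes explicit on a uniform grid,
$$\omega_k=\alpha+\frac{2\pi k}{M},\qquad k=0,\dots,L,\tag{9}$$
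where $\alpha\in\mathbb R$ and $M>0$. We call a window of length $M$ a *period*.

*Definition 2: (Skew)* The orders are *unimodal* if each layer $\{k:P_k\ge p\}$, $0\le p\le\max_kP_k$, consists of consecutive integers. Their *skew* $\sigma$ is then the difference between the largest and the smallest midpoint of these layers.

Symmetric unimodal orders, and constant orders in particular, have $\sigma=0$. Since the layers are nested, we always have $\sigma\le L/2$.

*Theorem 3: (Uniform grid)* Assume (9), let the orders be unimodal with skew $\sigma$, and let $I$ be a period. The conclusion of Theorem 2 holds whenever $N\ge n-1+\max\{1,\sigma\}$. Hence perfect recovery holds on $I$ if
$$N\ge2K-1+\max\{1,\sigma\}.\tag{10}$$
For $\sigma\le1$, perfect recovery holds on $I$ if and only if $N\ge2K$.

*Proof:* Let $\gamma^-$ and $\gamma^+$ be the smallest and largest midpoints. Both lie in $\frac12\mathbb Z$. Put $c^\pm=\alpha+2\pi\gamma^\pm/M$.

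Consider a layer $\{k',\dots,k''\}$ with $k''>\gamma^+$. Its midpoint is at most $\gamma^+$, so the integer $2\gamma^+-k''$ is at least $k'$. The layer therefore contains $\{2\gamma^+-k'',\dots,k''\}$. The corresponding frequencies form a progression of step $2\pi/M$ centered at $c^+$.

The multiset $\Lambda$ is the sum of the frequency sets of its layers. Adding the progressions just found gives an $M$-comb $\Sigma^+\subseteq\Lambda$ that contains every element of $\Lambda$ above $c^+$. In the same way we obtain $\Sigma^-\subseteq\Lambda$ containing every element below $c^-$. For this choice, $\kappa=N$ and $M(c^+-c^-)/2\pi=\sigma$. Theorem 2 gives sufficiency, and Lemma 3 gives necessity. ■

Compared with the classical count $2K-1+L$, the width $L$ of the grid has been replaced by the skew. For a common order we obtain the whole recovery region in the $L$-$P$ plane.

*Corollary 1: (Common order)* Under (9) with $P_k=P$, perfect recovery holds on a period if and only if
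$$(L+1)(P+1)\ge2K.$$

*Proof:* Here $\sigma=0$ and $N=(L+1)(P+1)$. ■

The window assumed in [1, Thm. 2] is shorter than $M/L$ sampling periods, so it lies within a period.

*Corollary 2: (Rank assumptions)* Assume (9) and $K$ distinct locations in a period. The rank assumption of [1, Thm. 2] follows from its counting condition. The same is true of [1, Thm. 1] when the orders are unimodal with $\sigma\le1$.

*Proof:* The matrix in [1, Thm. 2] has entries $t_i^pe^{-j2\pi kt_i/M}$, with $p\le P$ and $k\le L-K$. The matrix in [1, Thm. 1] has entries $t_i^pe^{-j\omega_kt_i}$, with $p\le P_k-K$. Each is a moment matrix for unimodal orders of skew at most one. Each counting condition says that the matrix has at least $K$ rows. Theorem 3 with $n=K$ shows that its columns are independent. ■

### B. Reconstruction by a Matrix Pencil

Theorem 3 also guarantees the rank of block Hankel matrices that use both moment indices.

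*Theorem 4: (Matrix pencil)* Assume (9) with $P_k=P$. Suppose that there are $\varepsilon\in\{0,1\}$ and nonnegative integers $L',L'',P',P''$ such that
$$\begin{gathered}L'+L''+\varepsilon\le L,\qquad P'+P''+1-\varepsilon\le P,\\ (L'+1)(P'+1)\ge K,\qquad (L''+1)(P''+1)\ge K.\end{gathered}\tag{11}$$
Then Algorithm 1 recovers every stream of at most $K$ Diracs in a given period from its exact moments. Such integers exist whenever $(L+1)(P+1)\ge4K$.

> **Algorithm 1:** (Reconstruction from mixed moments).
>
> 1. Index rows by $0\le k\le L'$, $0\le p\le P'$, and columns by $0\le l\le L''$, $0\le q\le P''$. Form
> $$\boldsymbol H_0=\big[\tau_{p+q}(\omega_{k+l})\big],\qquad \boldsymbol H_1=\big[\tau_{p+q+1-\varepsilon}(\omega_{k+l+\varepsilon})\big].$$
> 2. Compute the singular value decomposition $\boldsymbol H_0=\boldsymbol U\boldsymbol S\boldsymbol W^H$, keeping only the nonzero singular values.
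> 3. Compute the eigenvalues $\xi_i$ of $\boldsymbol S^{-1}\boldsymbol U^H\boldsymbol H_1\boldsymbol W$.
> 4. If $\varepsilon=0$, set $t_i=\xi_i$. Otherwise solve $e^{-j2\pi t_i/M}=\xi_i$ within the period.
> 5. Solve the linear system (7) for the amplitudes.

*Proof:* The zero stream gives $\boldsymbol H_0=\boldsymbol0$. Otherwise let there be $K_0\le K$ Diracs with nonzero amplitudes, and put $u_i=e^{-j2\pi t_i/M}$. Let $\boldsymbol V'$ and $\boldsymbol V''$ be the matrices $[t_i^pu_i^k]$ on the two index rectangles, with one column per Dirac. Both have rank $K_0$, by Theorem 3 with $n=K$. With $\boldsymbol A=\operatorname{diag}(a_ie^{-j\alpha t_i})$ and $\boldsymbol\Xi=\operatorname{diag}(u_i^\varepsilon t_i^{1-\varepsilon})$, we have
$$\boldsymbol H_0=\boldsymbol V'\boldsymbol A(\boldsymbol V'')^T,\qquad\boldsymbol H_1=\boldsymbol V'\boldsymbol A\,\boldsymbol\Xi\,(\boldsymbol V'')^T.$$
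Thus $\boldsymbol H_0$ has rank $K_0$. Put $\boldsymbol C=(\boldsymbol V'')^T\boldsymbol W$. Both square factors in $\boldsymbol S=(\boldsymbol U^H\boldsymbol V'\boldsymbol A)\,\boldsymbol C$ are invertible, so the matrix in step 3 equals $\boldsymbol C^{-1}\boldsymbol\Xi\boldsymbol C$. This gives the locations. The system in step 5 has full column rank by Theorem 3.

Now let $N\ge4K$. For $\varepsilon=0$, take $L'=L''=\lfloor L/2\rfloor$ and $P'=P''=\lfloor(P-1)/2\rfloor$. For $\varepsilon=1$, exchange the roles of $L$ and $P$. The products in (11) become
$$\Big\lceil\frac{L+1}2\Big\rceil\Big\lfloor\frac{P+1}2\Big\rfloor\qquad\text{and}\qquad\Big\lfloor\frac{L+1}2\Big\rfloor\Big\lceil\frac{P+1}2\Big\rceil,$$
respectively. If $L$ or $P$ is odd, one of them is at least $N/4$. If both are even, they equal $(N-1\pm(P-L))/4$, and $N-1\ge4K$ because $N$ is odd. In each case one product is at least $K\geq1$, which also makes the corresponding integers nonnegative. ■

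## V. Generic Streams and Noise

### A. Recovery of Almost Every Stream

We now drop the window and allow any frequencies and orders. A stream has $3K$ real parameters, and its moments consist of $2N$ real numbers. We show that one spare real measurement is enough for almost every stream.

Call $s$ an *alias* of $t$ if $\boldsymbol v(s)$ is proportional to $\boldsymbol v(t)$. If some $P_k\ge1$, then $t$ is the ratio of two coordinates of $\boldsymbol v(t)$, so the only alias of $t$ is $t$ itself.

*Theorem 5: (Almost every stream)* Fix any $(\mathcal W,\mathcal P)$ and $K\ge1$. For Lebesgue-almost every $(\boldsymbol a,\boldsymbol t)\in\mathbb C^K\times\mathbb R^K$, the corresponding stream $x$ has the following properties.

1. If $2N>3K$, any stream of at most $K$ Diracs on $\mathbb R$ with the same moments has exactly $K$ Diracs, one at an alias of each $t_i$. If some $P_k\ge1$, that stream equals $x$.
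2. If $2N<3K$, infinitely many streams of $K$ Diracs have the same moments as $x$.

*Proof:* The map $\Phi(\boldsymbol a,\boldsymbol t)=\sum_ia_i\boldsymbol v(t_i)$ is real analytic. The image of its differential is the real subspace
$$\mathcal T(\boldsymbol a,\boldsymbol t)=\sum_i\mathbb C\,\boldsymbol v(t_i)+\sum_i\mathbb R\,a_i\boldsymbol v'(t_i).\tag{12}$$
Its dimension is maximal on an open set of full measure. If $2N<3K$, the constant rank theorem gives fibers of positive dimension there. At points with distinct locations and nonzero amplitudes, nearby parameters describe distinct streams. This proves part 2.

Assume now that $2N>3K$. Then $N\ge K+1$, and $N\ge K+2$ if $K\ge2$. Let $\mathcal U$ be the open set on which

- the dimension of (12) is maximal and every $a_i$ is nonzero;
- the vectors $\boldsymbol v(t_1),\dots,\boldsymbol v(t_K)$ are independent over $\mathbb C$, with span $\mathcal E(\boldsymbol t)$;
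- for all $i\ne i'$, the vectors $\boldsymbol v'(t_i)$ and $\boldsymbol v'(t_{i'})$ are independent over $\mathbb C$ modulo $\mathcal E(\boldsymbol t)$.

Theorem 2 with empty combs and $n=N$ shows that the last two conditions hold for distinct locations in a short enough window. By analyticity, $\mathcal U$ has full measure.

Let $\mathcal Z$ be the set of $(\boldsymbol a,\boldsymbol t,\boldsymbol b,\boldsymbol s)\in\mathcal U\times\mathbb C^K\times\mathbb R^K$ such that $\Phi(\boldsymbol a,\boldsymbol t)=\Phi(\boldsymbol b,\boldsymbol s)$ and $s_1$ is not an alias of any $t_i$. We claim that the projection of $\mathcal Z$ to $\mathcal U$ has measure zero.

Suppose not. The set $\mathcal Z$ is the zero set of a real analytic map on an open set, so it is a countable union of analytic submanifolds [18]. By Sard's theorem, the projection is a submersion at some point of one of them. There are then smooth functions $\boldsymbol b(\boldsymbol a,\boldsymbol t)$ and $\boldsymbol s(\boldsymbol a,\boldsymbol t)$, defined on a nonempty open set $\mathcal U'\subseteq\mathcal U$, whose graph lies in $\mathcal Z$. Differentiating $\Phi(\boldsymbol a,\boldsymbol t)=\Phi(\boldsymbol b,\boldsymbol s)$ gives $\mathcal T(\boldsymbol a,\boldsymbol t)\subseteq\mathcal T(\boldsymbol b,\boldsymbol s)$. Equality follows from maximality of the dimension. Hence
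$$\mathbb C\,\boldsymbol v(s_l)\subseteq\mathcal T(\boldsymbol a,\boldsymbol t),\qquad l=1,\dots,K.\tag{13}$$

Fix a point of $\mathcal U'$ and replace each $a_i$ by $r_ia_i$, where $\boldsymbol r$ ranges over a small real ball around $(1,\dots,1)$. The space (12) does not change. Its dimension is less than $2N$, so it lies in a hyperplane $\{\boldsymbol z:\operatorname{Re}(\boldsymbol c^T\boldsymbol z)=0\}$ with $\boldsymbol c\ne\boldsymbol0$. By (13), every $s_l$ is a zero of the nonzero entire function $\boldsymbol c^T\boldsymbol v(\cdot)$. These zeros are isolated, so $\boldsymbol s$ does not depend on $\boldsymbol r$.

It follows that $\sum_ir_ia_i\boldsymbol v(t_i)$ lies in the complex span of $\boldsymbol v(s_1),\dots,\boldsymbol v(s_K)$ for all $\boldsymbol r$ in the ball. This span contains every $\boldsymbol v(t_i)$ and has dimension at most $K$, so it equals $\mathcal E(\boldsymbol t)$. Consequently, throughout $\mathcal U'$,
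$$\boldsymbol v(s_1)=\sum_i\beta_i\,\boldsymbol v(t_i)\tag{14}$$
with smooth coefficients $\beta_i$.

Since $s_1$ is not an alias of any $t_i$, at least two coefficients are nonzero at each point. For $K=1$ this is already a contradiction. For $K\ge2$, differentiating (14) with respect to $t_i$ gives
$$\frac{\partial s_1}{\partial t_i}\,\boldsymbol v'(s_1)\equiv\beta_i\,\boldsymbol v'(t_i)\pmod{\mathcal E(\boldsymbol t)}.$$
Thus two of the vectors $\boldsymbol v'(t_i)$ are multiples of $\boldsymbol v'(s_1)$ modulo $\mathcal E(\boldsymbol t)$. This contradicts the definition of $\mathcal U$ and proves the claim.

Take $(\boldsymbol a,\boldsymbol t)\in\mathcal U$ outside the projection of $\mathcal Z$. A competing stream can be padded with zero amplitudes and reordered, so each of its locations is an alias of some $t_i$. Every $t_i$ must occur, because the $\boldsymbol v(t_i)$ are independent and the $a_i$ are nonzero. This proves the first assertion of part 1. If some $P_k\ge1$, the locations agree, and independence shows that the amplitudes agree too. ■

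### B. Perturbed Moments

Perfect recovery comes with a stability estimate that needs no separation between the Diracs. Let $\boldsymbol m(x)=(\sum_ia_it_i^p)_{0\le p<2K}$ denote the temporal moments used by Prony's method.

*Corollary 3: (Equivalence with temporal moments)* Assume (8) with $n=2K$, and let $I_0\subset I$ be a compact interval. There is a constant $C=C(\mathcal W,\mathcal P,K,I_0)$ such that all streams $x,\tilde x$ of at most $K$ Diracs in $I_0$ satisfy
$$C^{-1}\|\boldsymbol m(x)-\boldsymbol m(\tilde x)\|\le\|\boldsymbol\tau(x)-\boldsymbol\tau(\tilde x)\|\le C\,\|\boldsymbol m(x)-\boldsymbol m(\tilde x)\|.$$

*Proof:* By Newton's interpolation formula, $x-\tilde x=\sum_{r=1}^{2K}b_r[s_1,\dots,s_r]$ for some $\boldsymbol s\in I_0^{2K}$, where the brackets denote divided-difference functionals. These functionals are independent even when nodes coincide, and their combinations are generalized streams of size at most $2K$. By Theorem 2, the linear map from $\boldsymbol b$ to the modulated moments is injective for every $\boldsymbol s$. It depends continuously on $\boldsymbol s$, so by compactness its singular values are bounded above and away from zero. The same holds for $\boldsymbol m$, which is the case $L=0$, $\omega_0=0$, $P_0=2K-1$. ■

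We give no estimate of $C$, which may be large.

## VI. Examples

*Example - Number of moments:* Table I lists the smallest $N=(L+1)(P+1)$ for which each result applies, with $K=50$ Diracs in a period.

**TABLE I.** Moments required for $K=50$

| Result | $P=1$ | $P=2$ | $P=4$ | $P=9$ |
|---|---|---|---|---|
| Unconditional counts in [1] | 200 | 300 | 500 | 1000 |
| Count in [1, Thm. 2], with its rank assumption | 150 | 201 | 300 | 550 |
| Classical bound (1) | 196 | 147 | 125 | 110 |
| Corollary 1 (necessary and sufficient) | 100 | 102 | 100 | 100 |

The remaining examples show that the window, the equal spacing and the restriction on the skew cannot be omitted from the $2K$ threshold.

*Example - Long windows:* Under (9) with $P_k=P$, the stream
$$\sum_{r=0}^{P+1}(-1)^r\binom{P+1}{r}e^{j\alpha rM}\,\delta(t-rM)$$
has zero moments for every $L$. On a window longer than $(P+1)M$, perfect recovery therefore requires $P\ge2K-1$.

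*Example - Unequal spacing:* Take the frequencies $\pm1/2$ and $\pm5/4$, all of order zero. Their gaps are at most one. The odd function $f(t)=2\sin(t/2)-\frac45\sin(5t/4)$ behaves like $7t^3/32$ near zero, and $f(2\pi)<0$. For small $\eta>0$, the function $f(t)-\eta\sin(t/2)$ has three distinct zeros near the origin, and a fourth that stays below a fixed number less than $2\pi$. The moment matrix at these four points is singular. Thus $N=4$ does not give perfect recovery of $K=2$ Diracs on a window of length $2\pi$, whereas four frequencies with unit spacing do.

*Example - Skewed orders:* Take $\omega_k=k$, $L=2K-2$, $P_0=1$, and $P_k=0$ for $k\ge1$. The orders are unimodal, with $N=2K$ and $\sigma=K-1$. We show that perfect recovery on a period fails for all large $K$.

For $-\pi<t_1\le\dots\le t_N<\pi$, put
$$Q(y)=\prod_{i=1}^N(1+e^{jt_i}y),\qquad J(\boldsymbol t)=\int_0^\infty\frac{dy}{Q(y)}.$$
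The function $J$ is continuous. For distinct $t_i$, write $1/Q(y)=\sum_ia_i/(y+e^{-jt_i})$, where every $a_i$ is nonzero. The decay $1/Q(y)=O(y^{-N})$ gives $\sum_ia_ie^{-jkt_i}=0$ for $0\le k\le L$. Integration then gives $J=j\sum_ia_it_i$. It is therefore enough to find a zero of $J$ with distinct $t_i$, since this yields $2K$ Diracs with zero moments.

Let $m=K-4$ and $g(y)=(1+e^{2\pi j/3}y)^{-7}$. Because $(1+e^{2\pi j/3})^6=1$, we have $\int_0^1g(y)\,dy=0$. Consider
$$Q(y)=g(y)^{-1}(1+\zeta_+y^m)(1+\zeta_-y^{m+1}),\qquad\zeta_\pm=e^{j(\theta\pm\psi)},$$
where $(\theta,\psi)$ runs over a small circle around $(0,\pi/2)$. This polynomial has degree $2K$, its roots lie on the unit circle, $Q(0)=1$, and $Q(1)\ne0$. It therefore defines a loop of admissible vectors $\boldsymbol t$. Subtracting $\int_0^1g$ and substituting $y=e^{u/m}$ gives
$$mJ=\int_{\mathbb R}e^{u/m}g(e^{u/m})\left[\frac1{(1+\zeta_+e^u)(1+\zeta_-e^{u+u/m})}-\mathbf 1_{u<0}\right]du.$$
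The factor $yg(y)$ is bounded for $y\ge0$, and the bracket is uniformly $O(e^{-|u|})$. By dominated convergence and partial fractions,
$$mJ\longrightarrow-g(1)\,\frac{\zeta_+\log\zeta_+-\zeta_-\log\zeta_-}{\zeta_+-\zeta_-}=-g(1)\,(j\theta+\psi\cot\psi),$$
uniformly on the circle. The limit has winding number $\pm1$ about zero. For large $m$, so does $J$, both along our loop and along a nearby loop with strictly increasing coordinates. The set of admissible vectors with strictly increasing coordinates is convex. Hence $J$ has a zero in it.

## VII. Conclusion

On one period of a uniform frequency grid with a common order, temporal and frequency moments are interchangeable: $2K$ of them are necessary and sufficient, however they are split. The zero count behind this result also gives a recovery condition for arbitrary frequencies and orders. For almost every complex stream, any $N>3K/2$ suffices up to aliasing.

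Three questions are left open. We have no efficient algorithm that covers the whole range $2K\le N<4K$. Skewed orders can require more than $2K$ moments, but we do not know the optimal excess in (10). Theorem 5 does not decide the boundary case $2N=3K$.
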